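# THE EXACT EXPONENT OF BLACK-BOX TREE SEARCH WITH NOISY ADVICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a backtracking algorithm on $N$ variables has a search tree of $2^{RN}$ nodes, and that an independent noisy observation of each variable of one solution is then supplied. We determine how much search this advice can save when the algorithm is used as a black box. For every finite memoryless noise channel, the best worst-case exponent for success with high probability is a conditional-entropy function $E(R)$. A new algorithm, CSA, comes within any fixed $\eta>0$ of it without knowing the shape of the tree, its size, or the channel. In particular, revealing each variable with probability $p$ reduces a search of $T$ nodes to $T^{1-p}2^{\eta N}$ steps.

For binary symmetric and erasure noise, we also show that no best-first search whose weights are computed along paths attains this exponent when $0<R<1$.

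## INTRODUCTION

Zhang and Zhang [1] start from a search algorithm A, described only by its complexity, and add fallible statistical verdicts about where the goal lies. Instead of weighting all nodes alike as in [2], their algorithm WSA penalizes the subtrees that a test rejects. Their work raises two general questions. How far can fallible verdicts reduce the cost of an arbitrary search? And is adding weights the best way to use them?

We answer both questions when there is one fixed verdict for each variable. This differs from [1], where further sampling can make a verdict more reliable and cost is measured in the mean.

Related work treats particular trees or particular algorithms. Limited discrepancy search [3] orders paths by their disagreements with advice. Noise thresholds for faulty pointers at the nodes of a tree are found in [5]. The closest results concern exponential algorithms with predictions. Attias, Gao and Reyzin [6] accelerate the PPZ and PPSZ satisfiability algorithms when random variables of a solution are revealed. Belova, Dementiev and Sagunov [7] reduce the base of exhaustive search and of monotone local search by $\Omega(\epsilon^2)$, using predictions of accuracy $1/2+\epsilon$ that need only be pairwise independent. Here the advice is fully independent, the search tree is arbitrary and unknown, and the exponent is exact.

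The function $E$ is a close relative of the conditional entropy bound of Witsenhausen and Wyner [9]. The proof uses the method of types [12] and the idea of cutting a set into nearly uniform parts [10]. Its main new step is to compute such parts locally, in the sense of [11], at a cost that does not compound over the many rounds of cutting.

## A CALIBRATED WEIGHTED METHOD

**The search space.** There are $N$ variables with values in a fixed alphabet $\mathcal X$ of size $m\ge2$. A node $u$ of a *search tree* assigns values $u_i$ to a set $D(u)$ of variables. The root assigns nothing. An internal node selects an unassigned variable, and its children give that variable distinct values. Different nodes may select different variables, and any values may be omitted. Expanding a node takes one step and reveals its children and whether it is a goal.

Let $T$ be the number of nodes, $T_t$ the number at depth $t$, and $R=(\log T)/N$. Logarithms are to base 2.

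This model covers backtracking with any selection, propagation and pruning rules that depend only on the current path. A forced value is a node with one child. It also covers the part of a uniform $m$-ary tree of depth $N$ in which an evaluation function stays below a fixed bound. It does not cover rules, such as clause learning, that carry information between branches.

**The advice.** Fix the tree, a goal, and an assignment $x\in\mathcal X^N$ extending that goal. The advice $Y_1,\dots,Y_N$ is then drawn independently, with $Y_i\sim P(\cdot\mid x_i)$. The channel $P$ has a fixed output alphabet $\mathcal Y$ of size $q\ge2$. Define

$$E(R)=\sup\{H(X\mid Y,W):\ H(X\mid W)\le R\}.$$

The supremum is over finite-valued pairs $(W,X)$, with the single symbol $Y$ obtained by passing $X$ through $P$.

**The method.** Wrong nodes may crowd around the solution, so that many of them fit the advice as well as it does. But such a crowd is itself information about the solution.

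To extract it, we regard the list of candidate nodes as a function of the advice word. We alter one block of the word in every possible way and see which alterations leave a list of the same kind. This yields forecasts of the advice symbols in that block. Each candidate is weighted by its likelihood ratio against the forecasts. It is rejected if the forecasts help to predict what, according to the candidate, should be pure noise.

When the forecasts are sharp, few nodes can pass this test. When they are diffuse, many different advice words have equally long lists, and the size of the tree limits that length. The two bounds meet at $E(R)$. We call the resulting procedure the calibrated statistical algorithm, CSA.

## THE COMPLEXITY OF CSA

The proofs are in the Appendix. The alphabets and $\eta>0$ are fixed, and $N$ is large.

**Theorem 1:** There is a randomized algorithm CSA, depending only on $\eta$ and the alphabets, with the following property. For every search tree, goal, extension $x$ and channel, with probability $1-2^{-\Omega(N)}$ it finds a goal within

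$$2^{\eta N}\max_{t\ge1:\,T_t>0}2^{\,tE((\log T_t)/t)}\ \le\ 2^{(E(R)+\eta)N}$$

steps. The bound counts all computation as well as node expansions.

**Theorem 2:** Fix a channel and $R>0$. For every algorithm, even one that is told the channel and the shape of the tree, there is a tree with at most $2^{RN}$ nodes and a unique goal on which it succeeds within $2^{(E(R)-\eta)N}$ expansions with probability $o(1)$.

Thus $E(R)$ is the exact black-box exponent. An algorithm that lets the advice change the tree, as in [6], can do better on a particular problem.

Let $h$ be the binary entropy function, with inverse taken in $[0,1/2]$, and put $a*b=a(1-b)+b(1-a)$.

**Corollary:** If each variable is revealed with probability $p$ and otherwise erased, then $E(R)=(1-p)R$ for $R\le\log m$. If each bit is flipped with probability $\varepsilon\in(0,1/2)$, then for $R\le1$

$$E(R)=R+h(\varepsilon)-h\big(\varepsilon*h^{-1}(R)\big).$$

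Call a best-first search *path-based* if the value of a node depends only on the advice, the path to the node, and the sets of children of its proper ancestors (compare [4]). Ties are broken by a fixed order of the nodes. Infinite values, meaning pruning, are allowed. Adding a weight for each rejected branch, as WSA does, is such a rule.

**Theorem 3:** Let $X$ be a random symbol, $Y$ its channel output, and $X'$ a conditionally independent copy of $X$ given $Y$. Let $R>H(X'\mid X)$. For every path-based search there is a tree with at most $2^{RN}$ nodes and a unique goal on which it succeeds within $2^{(H(X\mid Y)-\eta)N}$ expansions with probability $o(1)$. For binary variables, the worst-case exponent of path-based search is therefore:

(a) strictly greater than $E(R)$ for every $0<R<1$, under flips with $0<\varepsilon<1/2$ or erasures with $0<p<1$;

(b) at least $h(\varepsilon)$ under flips, whenever $R>h(2\varepsilon(1-\varepsilon))$;

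(c) at least $(1-o(1))R$ as $R\to0$, under erasures with fixed $0<p<1$.

For example, take trees of $2^{0.69N}$ nodes and advice with ten percent errors. Path-based search has exponent at least $h(0.1)\approx0.469$, while the optimum is about $0.351$. Under erasures and for small $R$, path-based search saves almost nothing in the exponent, while CSA saves the fraction $p$.

## ALGORITHM CSA

The algorithm uses a constant number of depths $0=t_0<\dots<t_J=N$. It defines lists $\mathrm{LIST}_j(z)$ for all words $z\in\mathcal Y^N$, and computes a list only when it is requested. Random choices are made once and stored. The constants and subroutines are specified in the Appendix.

(1) Run the following steps in parallel for each channel $\tilde P$ in a fixed finite set. Stop as soon as any expansion reveals a goal.

(2) For every $z$, $\mathrm{LIST}_0(z)$ contains only the root. For $j\ge1$, steps (3)–(7) define $\mathrm{LIST}_j(z)$.

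(3) Expand the nodes of $\mathrm{LIST}_{j-1}(z)$ and all their descendants through depth $t_j$. Form the pairs $(z,u)$ with $u$ such a descendant at depth $t_j$.

(4) Sort the pairs into classes by Lemma 2. This requests the lists of step (3) for other words.

(5) For each class $C$ that is not final, construct forecasts by Lemma 3. Compute the weight $S_C(z,u)$ and the test statistic $G_C(z,u)$ of each pair.

(6) Divide $C$ according to $\lfloor S_C\rfloor$ and apply Lemma 2 to each piece. Call a resulting class *final* if its potential is at least that of $C$ minus $\beta N$. Return to step (5) with the other classes.

(7) If $(z,u)$ lies in a final class with parent $C$, put $u$ on $\mathrm{LIST}_j(z)$ exactly when $G_C(z,u)\le3\gamma N$.

(8) On the actual advice $Y$, compute $\mathrm{LIST}_1(Y),\dots,\mathrm{LIST}_J(Y)$.

## CONCLUSIONS

With independent advice on each variable, the optimal black-box acceleration of tree search replaces the exponent $R$ by $E(R)$. Neither the tree nor the noise law needs to be known. Weights computed along paths do not suffice, whereas statistics gathered from other parts of the tree do.

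The result is asymptotic. The polynomial factors of CSA have very high degree and it uses exponential memory, so we make no claim of practical speed. The optimal exponent of the mean cost, which is affected by exponentially rare advice, is not determined here.

## APPENDIX

### Preliminaries

The function $E$ is nondecreasing and satisfies $0\le E(R)\le R$. It is concave, since a coin that chooses between two laws can be included in $W$. Hence, for $1\le t\le N$ and $\alpha\ge0$,

$$E(R')\le E(R)+(R'-R)_+,\qquad tE(\alpha/t)\le NE(\alpha/N).\tag{1}$$

**Constants.** Assume $\eta<1$. It suffices to prove Theorem 1 with $5\eta$ in place of $\eta$.

Choose $\zeta\in(0,1)$ so that laws on $\mathcal X\times\mathcal Y$ within $\ell_1$-distance $\zeta$ have values of $H(X\mid Y)$ within $\eta$. Put $M=8(\log m)/\zeta^2$ and choose a rational $\gamma$ with

$$0<\gamma\le\min\{\zeta/4,\ \eta/(3M+9)\}.$$

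Let $\mathcal W$ be a finite set of strictly positive rational distributions on $\mathcal Y$ such that every distribution $\nu$ has some $w\in\mathcal W$ with $w\ge2^{-\gamma}\nu$ pointwise. For instance, take $w(y)$ proportional to $\lfloor K\nu(y)\rfloor+1$ for a large integer $K$. Choose $c\ge1$ so that all $w(y)\ge2^{-c}$, and put $\beta=\gamma^2/c$.

Step (1) tries every channel whose rows lie in $\mathcal W$, which costs a constant factor. We analyze a run with $\tilde P\ge2^{-\gamma}P$. For every law $\tau$ of a triple $(W,X,Y)$,

$$H_\tau(X\mid Y,W)\le E\big(H_\tau(X\mid W)\big)+\eta+M\,\mathbb E_\tau\log\frac{\tau(Y\mid X,W)}{\tilde P(Y\mid X)}.\tag{2}$$

By concavity it is enough to check this for constant $W$. If the divergence in the last term exceeds $\zeta^2/8$, that term exceeds $\log m$. Otherwise Pinsker's inequality puts $\tau$ within $\zeta/2$ of $\tau_X\tilde P$. This law is within $2\gamma\le\zeta/2$ of $\tau_XP$, and (2) follows from the choice of $\zeta$.

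**Blocks.** Divide the variables into $B$ consecutive blocks of length $n=N/B$. If necessary, add fewer than $B$ unused variables with a fixed advice symbol. The constant $B$ will be chosen last. **The constant in $2^{O(n)}$ never depends on $B$.** The notation poly means a polynomial in $N$ that may depend on all the constants, including $B$.

Write $z_b$ for block $b$ of a word $z$, and $z_{-b}$ for the rest. A *$b$-line* is the set of words with a given $z_{-b}$. It has $2^\sigma$ elements, where $\sigma=n\log q$. The *mask* $D_b(u)$ is the part of $D(u)$ in block $b$.

### The proof of Theorem 1:

The first lemma gives upper bounds on the occupancy of lines, and shows that some distribution nearly attains them.

**Lemma 1:** Let $\mathcal G\subseteq\mathcal Y^N$ be given by a membership oracle, and fix $0<\theta<1$. There is a random labelling of $\mathcal G$ with poly many labels such that, except with probability $2^{-\Omega(N^2)}$:

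(a) the label of any word can be computed with $2^{\sigma/\theta}\mathrm{poly}$ oracle calls and steps;

(b) each label specifies integers $0\le d_b\le\sigma+4$ such that every $b$-line has at most $2^{d_b}$ words with that label;

(c) for each label that occurs, some random word $Z$ in $\mathcal G$, not necessarily with that label, satisfies

$$\sum_bH(Z_b\mid Z_{-b})\ge\sum_bd_b-2\theta B\sigma-10B.$$

*Proof.* Put $L=N^2$ and $r=\lceil B/\theta\rceil$. Labels are built in $r$ rounds, starting from the empty label on $\mathcal G$. Each round has its own sequence of $L2^{\lceil\sigma\rceil+3}$ independent uniform elements of $\mathcal Y^n$, shared by all words. Each word $z\in\mathcal G$ carries exponents $s_1,\dots,s_B$, initially zero.

In round $j$, a *probe* of block $b$ substitutes each of the first $L2^{s_b}$ elements of the sequence for $z_b$. It counts the results that lie in $\mathcal G$ and have the same label as $z$ after round $j-1$. The block is *short* if the count is below $L$ and $s_b\le\sigma+2$.

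Probe all blocks. While more than $\theta B$ are short, make a *pass*: increase $s_b$ by one in every short block and probe those blocks again. At the end of the round, append to the label the exponents $s_b^j$, the set of short blocks, and the total number $\pi_j$ of passes made in rounds $1,\dots,j$.

Always $s_b\le\sigma+3$, and each pass raises more than $\theta B$ exponents. Therefore $\pi_r\le(\sigma+3)/\theta$, and there are poly many labels.

*Accuracy of the probes.* Fix a round, a line, a label from any earlier round (including the empty label), and an exponent. The number of sampled words of the line with that label is binomial, given the earlier sequences. If its mean is $\mu$, Chernoff's bounds put it in $[\mu/2-L/2,\ 2\mu+L/2]$ except with probability $2e^{-L/8}$. There are $2^{O(N)}$ such choices. We assume that all these bounds hold.

Let $\rho_b^j(z)\ge2^{-\sigma}$ be the fraction of the $b$-line through $z$ that shares its label after round $j$. This is nonincreasing in $j$. In round $j$, a count below $L$ implies $2^{s_b}\rho_b^{j-1}(z)<3$, and hence $s_b<\sigma+2$. A count of at least $L$ implies $2^{s_b}\rho_b^{j-1}(z)\ge1/4$. Since exponents start at zero and rise only in short blocks,

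$$2^{s_b^j}\rho_b^{j-1}(z)\le6\quad\text{for every }b,\tag{3}$$

$$2^{s_b^j}\rho_b^{j-1}(z)\ge\tfrac14\quad\text{if }b\text{ is not short at the end of round }j.\tag{4}$$

Put $d_b=\lceil\sigma\rceil+3-s_b^r$. Then (3) gives (b).

*Proof of (c).* Let $\mathcal G_j$ be the set of words that agree with the given label through round $j$. These sets are nested and nonempty, and $|\mathcal G_0|\le2^{B\sigma}$. So some $j\ge1$ has $|\mathcal G_j|\ge2^{-\theta\sigma}|\mathcal G_{j-1}|$. Let $Z$ be uniform on this $\mathcal G_j$.

Suppose that $b$ is not short at the end of round $j$. By (4), each $b$-line meeting $\mathcal G_j$ contains at least $2^{d_b-6}$ words of $\mathcal G_{j-1}$. There are thus at most $|\mathcal G_{j-1}|2^{6-d_b}$ such lines, and

$$H(Z_b\mid Z_{-b})=\log|\mathcal G_j|-H(Z_{-b})\ge d_b-6-\theta\sigma.$$

The short blocks contribute at most $\theta B(\sigma+4)$ to $\sum_b d_b$. Summing proves (c).

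*Proof of (a).* A probe does not need the full label of a sampled word. It only checks the word against the label of $z$. Do this round by round. Abandon the check at the first discrepancy, and in particular as soon as an exponent would exceed its recorded value.

Fix a label that occurs. Let $\kappa_j$ be the largest cost of checking its round $j$ on a word that has passed the earlier rounds. Let $\kappa_0=\mathrm{poly}$ cover one membership call, and put $\pi_0=0$.

A probe in round $j$ has at most $L2^{\pi_j}$ samples. For $1\le i<j$, a sample incurs the cost $\kappa_i$ only if it agrees with the label through round $i-1$. By (3), the number of such samples is at most

$$2L\,2^{s_b^j}\rho_b^{i-1}(z)+L/2\le13L\,2^{s_b^j-s_b^i}\le13L\,2^{\pi_j-\pi_i}.$$

A round has at most $B(\sigma+4)$ probes. Hence

$$\kappa_j\le\mathrm{poly}\cdot\sum_{i<j}2^{\pi_j-\pi_i}\kappa_i.$$

Since $r$ is constant, induction gives $\kappa_j\le2^{\pi_j}\mathrm{poly}$. Computing a word's label performs the same probes as checking that label. The bound on $\pi_r$ now proves (a). ∎

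Fix a depth $t\ge1$. For a set $\mathcal P$ of pairs $(z,u)$ with $u$ at depth $t$, its *list at $z$* is $\mathcal P(z)=\{u:(z,u)\in\mathcal P\}$.

Call a subset *locally computable* from $\mathcal P$ if each of its lists can be computed with $2^{O(n)}\mathrm{poly}$ requests for lists of $\mathcal P$ and $2^{O(n)}\mathrm{poly}\cdot(1+\max_z|\mathcal P(z)|)$ further steps. This property survives a number of compositions that is bounded independently of $B$.

Lemma 1 will be used poly many times, each time with fresh coins on a set determined by earlier coins. We assume that every use succeeds. None of these sets depends on the actual advice.

**Lemma 2:** Every $\mathcal P$ can be partitioned into poly many locally computable *classes*. Each nonempty class $C$ comes with nonnegative integers $k,a_b,d_b$ such that:

(a) every list $C(z)$ has at most $2^k$ nodes, with at most $2^{a_b}$ different masks in block $b$;

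(b) every $b$-line has at most $2^{d_b}$ words $z$ with $C(z)\ne\emptyset$;

(c) the *potential* $\Psi(C)=k+\sum_b(a_b+d_b)$ is at most $(2+\log(mq))N$, and some random pair $(Z,U)$ in $\mathcal P$ satisfies

$$H(U\mid Z)+\sum_bH\big(Z_b,D_b(U)\mid Z_{-b}\big)\ge\Psi(C)-\beta N.$$

*Proof.* First divide each list separately. Let $\Lambda$ be what remains of the list. For $u\in\Lambda$, let $\mu_b(u)$ be the integer part of the logarithm of the number of nodes of $\Lambda$ with mask $D_b(u)$. Since $|\Lambda|\le m^N$, the vector $\mu(u)$ takes at most $F=(N\log m+1)^B$ values. Remove a largest set $\Lambda'$ on which it is constant, and repeat. Each part takes at least a fraction $1/F$ of what remains, so there are poly many parts.

The part $\Lambda'$ has at most $|\Lambda|2^{-\mu_b}$ masks in block $b$. Under the uniform law on $\Lambda'$, each mask has probability at most $2^{\mu_b+1}F/|\Lambda|$. Let $k$ and $a_b$ be the logarithms, rounded up, of the size of $\Lambda'$ and of its number of masks. A uniform $U\in\Lambda'$ then has

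$$H(U)\ge k-1,\qquad H(D_b(U))\ge a_b-2-\log F.$$

For each choice of $(i,k,a_1,\dots,a_B)$, let $\mathcal G$ be the set of words whose list has an $i$-th part with these parameters. Apply Lemma 1 to $\mathcal G$ with $\theta=\beta/(4\log q)$. A class consists of the $i$-th parts over the words with one label. Local computability, (a), (b) and the upper bound on $\Psi$ follow.

Take $Z$ from Lemma 1(c), and let $U$ be uniform on the $i$-th part of $\mathcal P(Z)$. We have

$$H(Z_b,D_b(U)\mid Z_{-b})=H(Z_b\mid Z_{-b})+H(D_b(U)\mid Z).$$

The total shortfall from $\Psi(C)$ is therefore at most $\beta N/2+B(12+\log F)+1\le\beta N$. ∎

A *forecast* $f$ for a block assigns to each position $i$ and each $v\in\mathcal Y^n$ a distribution $f_i^v\in\mathcal W$ that depends only on the symbols of $v$ before $i$. Its loss on $v$ with mask $D$ is

$$\ell_f(v,D)=-\sum_{i\in D}\log f_i^v(v_i)\in[0,cn].$$

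**Lemma 3:** Given a set $\Pi$ of pairs $(v,D)$, one can compute deterministically, in time $2^{O(n)}$, a *dictionary* of at most $1+(c/\gamma)2^{\gamma n}$ forecasts with the following property. If $\ell^*$ is the least loss over the dictionary, then every forecast $f$ and every random element $\xi$ of $\Pi$ satisfy

$$\mathbb E\ell^*(\xi)\le\mathbb E\ell_f(\xi)+\gamma n+\frac c\gamma\big(\log|\Pi|-H(\xi)+1\big).$$

*Proof.* Start with any one forecast, and stop if $\Pi$ is empty. While some $f$ has $\ell_f<\ell^*-\gamma n$ on at least a fraction $2^{-\gamma n}$ of $\Pi$, add it. Each addition lowers the average of $\ell^*$ over $\Pi$ by at least $\gamma n2^{-\gamma n}$. This gives the size bound.

At termination, fix $f$ and let $\Pi_f$ be the set where $\ell_f<\ell^*-\gamma n$. Since $|\Pi_f|<2^{-\gamma n}|\Pi|$,

$$H(\xi)\le1+\log|\Pi|-\gamma n\Pr(\xi\in\Pi_f).$$

Use $\ell^*\le cn$ on $\Pi_f$ and $\ell^*\le\ell_f+\gamma n$ elsewhere to obtain the inequality.

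To carry out an addition, we maximize $|\Pi_f|$ over $f$. This count is a sum over $v$ of terms that depend only on $v$ and $(f_1^v,\dots,f_n^v)$. Use backward induction on histories $(w_1,v_1,\dots,w_i,v_i)$, maximizing over the next $w$ and summing over the next symbol. There are $2^{O(n)}$ histories, and each terminal value takes time $2^{O(n)}$. ∎

**Weights and tests.** For a class $C$ and a $b$-line, apply Lemma 3 to

$$\Pi=\{(z_b,D_b(u)):\ (z,u)\in C,\ z\text{ on the line}\}.$$

This takes $2^\sigma$ list requests. The dictionary depends only on $C$ and the line, and $|\Pi|\le2^{a_b+d_b}$.

Given $(z,u)\in C$, choose for each block $b$ a forecast $f$ of least loss on $(z_b,D_b(u))$ from the dictionary of the $b$-line through $z$. Put $w_i=f_i^{z_b}$ for every position $i$ of the block. Let $\tau$, the *type* of the pair, be the empirical law of the triples $(w_i,u_i,z_i)$ for $i\in D(u)$. Define

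$$S_C(z,u)=\sum_{i\in D(u)}\log\frac{\tilde P(z_i\mid u_i)}{w_i(z_i)},\qquad G_C(z,u)=\sum_{i\in D(u)}\log\frac{\tau(z_i\mid u_i,w_i)}{\tilde P(z_i\mid u_i)}.$$

Steps (4)–(7) are now fully specified. Let $\mathcal P^*$ be the subset of $\mathcal P$ that they retain.

**Lemma 4:**

(a) $\mathcal P^*$ is locally computable from $\mathcal P$.

(b) For every word $z$, $\ |\mathcal P^*(z)|\le2^{\,tE((\log T_t)/t)+2\eta N}$.

(c) If $u$ is a fixed node at depth $t$ that agrees with $x$, then $\Pr_Y[(Y,u)\in\mathcal P\setminus\mathcal P^*]\le2^{-\gamma n}\mathrm{poly}$.

*Proof of (a).* Along a chain of classes that are not final, the potential falls by more than $\beta N$ at each step. So there are at most $2+(2+\log(mq))/\beta$ generations, a bound independent of $B$. There are poly many classes in all, and each is locally computable from its parent.

*Proof of (c).* Fix the coins, a class $C$, a block $b$, and the value of $Y_{-b}$. This fixes the dictionary of $C$ on the $b$-line through $Y$. Fix also a forecast $f$ in it and a conditional distribution $V(y\mid a,w)$. In the product

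$$\prod_{i\in D_b(u)}\frac{V(Y_i\mid x_i,f_i^{Y_b})}{\tilde P(Y_i\mid x_i)},$$

each factor has conditional mean at most $2^\gamma$ given the earlier symbols, because $P\le2^\gamma\tilde P$. By Markov's inequality, the product exceeds $2^{3\gamma n}$ with probability at most $2^{-2\gamma n}$.

If $(Y,u)$ is rejected, some such product exceeds $2^{3\gamma n}$, with $V$ the conditional distribution of a type (taken uniform on unseen conditions). There are poly many classes, blocks and types, and $O(2^{\gamma n})$ forecasts in a dictionary. A union bound proves (c).

*Proof of (b).* Fix a nonempty final class $C'$. Let $C$ be its parent, with parameters $k,a_b,d_b$. Let $C^\circ\subseteq C$ be the piece with constant $\lfloor S_C\rfloor$ from which $C'$ was formed. We first show that

$$k+S_C(z,u)\le\log T_t+5\gamma N\qquad\text{for all }(z,u)\in C^\circ.\tag{5}$$

Lemma 2(c), applied to $C'$, supplies a random pair $(Z,U)$ in $C^\circ$. Define

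$$\Delta_0=k-H(U\mid Z),\qquad\Delta_b=a_b+d_b-H\big(Z_b,D_b(U)\mid Z_{-b}\big).$$

These numbers are nonnegative because $C^\circ\subseteq C$. Since $C'$ is final, their sum is at most $2\beta N$.

Let $A_i$ be the event $i\in D(U)$. Put $e_i=\Pr(A_i)\,H(Z_i\mid Z_{<i},A_i)$, where the entropy is taken under the law conditioned on that event.

On each $b$-line, choose a forecast whose distribution at $i$ is at least $2^{-\gamma}$ times the law of $Z_i$ given the line, the earlier symbols of the block, and $A_i$. The line and the earlier symbols determine $Z_{<i}$. So the expected loss of these forecasts is at most $\sum_{i\text{ in }b}e_i+\gamma n$. Apply Lemma 3 conditionally on $Z_{-b}$, average, and sum over the blocks. With $w_i$ denoting the forecasts chosen for $(Z,U)$, this gives

$$\mathbb E\sum_{i\in D(U)}-\log w_i(Z_i)\le\sum_ie_i+2\gamma N+\frac c\gamma\sum_{b=1}^B(\Delta_b+1).\tag{6}$$

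The event $A_i$ is determined by $U$, so

$$I(U;Z_i\mid Z_{<i})\ge\Pr(A_i)\,I(U;Z_i\mid Z_{<i},A_i)\ge e_i+\mathbb E\big[\mathbf 1_{A_i}\log\tilde P(Z_i\mid U_i)\big].$$

The last step bounds a conditional entropy by a cross-entropy. Sum over $i$ and combine with (6):

$$\mathbb E\,S_C(Z,U)\le I(U;Z)+2\gamma N+\frac c\gamma\sum_{b=1}^B(\Delta_b+1).$$

Also $I(U;Z)=H(U)-H(U\mid Z)\le\log T_t-k+\Delta_0$. Since $c/\gamma\ge1$ and $\beta=\gamma^2/c$,

$$k+\mathbb E\,S_C(Z,U)\le\log T_t+4\gamma N+cB/\gamma.$$

The weights in $C^\circ$ differ by less than one, so (5) follows.

Now fix $z$, and count the retained nodes of $C'(z)$ that have a given type $\tau$. Suppose there is at least one. Put

$$\alpha=tH_\tau(X\mid W),\qquad\alpha'=tH_\tau(X\mid Y,W).$$

*First bound.* For any of these nodes, $-\sum_{i\in D(u)}\log w_i(z_i)\ge tH_\tau(Y\mid W)$. Hence

$$S_C+G_C\ge tI_\tau(X;Y\mid W)=\alpha-\alpha'.$$

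Since $G_C\le3\gamma N$, inequality (5) bounds the count by

$$2^k\le2^{\log T_t-\alpha+\alpha'+8\gamma N}.$$

*Second bound.* There are $O(2^{\gamma N})$ ways to choose one forecast from each of the $B$ dictionaries. Such a choice, together with $z$, fixes all of $w_1,\dots,w_N$. Descend the search tree at random, giving the selected variable $i$ the value $a$ with probability $\tau(X=a\mid W=w_i,Y=z_i)$. Stop if this law is undefined or the child is absent.

Every counted node with this choice of forecasts is reached with probability exactly $2^{-\alpha'}$. These nodes all have depth $t$, so the events are disjoint. The count is therefore $O(2^{\alpha'+\gamma N})$.

Together the two bounds show that the logarithm of the count is at most

$$\alpha'-(\alpha-\log T_t)_++8\gamma N.$$

By (2), the test $G_C\le3\gamma N$, and (1),

$$\alpha'\le tE\big((\log T_t)/t\big)+(\alpha-\log T_t)_++\eta N+3M\gamma N.$$

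The positive parts cancel. Summing over poly many classes and types, and using $(3M+9)\gamma\le\eta$, proves (b). ∎

**Completion of the proof.** Put $t_j=\min\{N,\ j\lceil\eta N/\log m\rceil\}$. Then $J\le\lceil(\log m)/\eta\rceil$, independently of $B$. Let

$$\Phi=\max_{t\ge1:\,T_t>0}tE\big((\log T_t)/t\big),$$

so that $\Phi\le NE(R)$ by (1).

By Lemma 4(b), every $\mathrm{LIST}_j(z)$ has at most $2^{\Phi+2\eta N}$ nodes. This holds for the altered words as well as for the actual advice. Step (3) thus expands at most $2^{\Phi+3\eta N}\mathrm{poly}$ nodes. By Lemma 4(a), the largest time $\Theta_j$ needed to compute a list of stage $j$ satisfies

$$\Theta_j\le2^{O(n)}\mathrm{poly}\cdot\big(\Theta_{j-1}+2^{\Phi+3\eta N}\big).$$

The total time is at most $2^{\Phi+3\eta N+O(JN/B)}\mathrm{poly}$. Choose $B$ so large that the last term in the exponent is at most $\eta N$. For large $N$ the total is then at most $2^{\Phi+5\eta N}$.

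By Lemma 4(c), the ancestors of the goal at the depths $t_j$ are all retained on the word $Y$, except with probability $2^{-\gamma n}\mathrm{poly}=2^{-\Omega(N)}$. When they are retained, step (3) expands the goal. ∎

### The proof of Theorem 2:

This is the usual typical-set converse. By continuity of $E$, choose $(W,X)$ and $R'$ with

$$H(X\mid W)<R'<R,\qquad H(X\mid Y,W)>E(R)-\eta/3.$$

Draw $N$ independent copies of $(W,X,Y)$, forming words $\mathbf w,\mathbf x,\mathbf y$. Let the tree consist of all prefixes of the words $v$ with $\Pr(v\mid\mathbf w)\ge2^{-R'N}$. It has at most $(N+1)2^{R'N}\le2^{RN}$ nodes. By the law of large numbers it contains $\mathbf x$ with probability $1-o(1)$. When it does, make $\mathbf x$ the only goal.

Tell the algorithm $\mathbf w$. Until it succeeds, its expansions are determined by $\mathbf w$, $\mathbf y$ and its coins. With probability $1-o(1)$ we have $\Pr(\mathbf x\mid\mathbf w,\mathbf y)\le2^{-(E(R)-2\eta/3)N}$. So the chance that $\mathbf x$ is among the first $2^{(E(R)-\eta)N}$ nodes expanded is at most $o(1)+2^{-\eta N/3}$. Averaging gives a fixed tree and goal. ∎

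### The proof of the Corollary:

For erasures, $H(X\mid Y,W)=(1-p)H(X\mid W)$.

For flips, let $\varphi(R)$ be the claimed expression. Every law of a bit satisfies $H(X\mid Y)=\varphi(H(X))$. Mrs. Gerber's lemma [8] states that $h(\varepsilon*h^{-1}(R))$ is convex on $[0,1]$, so $\varphi$ is concave. Also $\varphi(R)<h(\varepsilon)=\varphi(1)$ for $R<1$, so $\varphi$ is strictly increasing. Jensen's inequality gives $E\le\varphi$, and constant $W$ gives equality. ∎

### The proof of Theorem 3:

Let $Q$ be the conditional law of $X'$ given $X$, and choose $R'$ with $H(X'\mid X)<R'<R$. For $\mathbf x\in\mathcal X^N$, build a tree with the variables in their natural order. A word $v$ of length less than $N$ has all $m$ children if it is a prefix of $\mathbf x$, or if

$$Q(v\mid\mathbf x):=\prod_{i\le|v|}Q(v_i\mid x_i)\ge2^{-R'N}.$$

Otherwise it has none. This condition is inherited by prefixes, and the tree has at most $1+mN(2^{R'N}+1)\le2^{RN}$ nodes. Its only goal is $\mathbf x$.

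Fix the advice $\mathbf y$. Treat infinity as a largest value, so that pruned nodes are merely postponed. This can only help the search. On the complete tree without a goal, the search expands the leaves in some order $\preceq_{\mathbf y}$.

In our tree, consider two nodes of depth $N$ whose proper ancestors all have $m$ children. The values on their two paths are the same as in the complete tree. After their last common ancestor is expanded, each path has one open node until one of the two is reached, and the open node of lower value is expanded earlier. So, ignoring termination at the goal, the two nodes are expanded in the order $\preceq_{\mathbf y}$.

Now draw $(\mathbf x,\mathbf y,\mathbf x')$ as $N$ independent copies of $(X,Y,X')$, and let $\mu$ be the law of $\mathbf x$ given $\mathbf y$. Call $v\in\mathcal X^N$ *typical* if

$$Q(v\mid\mathbf x)\ge2^{-R'N}\quad\text{and}\quad\mu(v)\le2^{-(H(X\mid Y)-\eta/2)N}.$$

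By the law of large numbers, there is $\lambda=\lambda_N\to0$, with $\lambda\ge1/N$, such that $\mathbf x'$ is atypical with probability at most $\lambda^2$. Given $(\mathbf x,\mathbf y)$, the word $\mathbf x'$ has law $\mu$. So the atypical words have $\mu$-mass at most $\lambda$, except with probability $\lambda$. Since $\mathbf x$ has law $\mu$ given $\mathbf y$, we also have $\mu\{v:v\preceq_{\mathbf y}\mathbf x\}>2\lambda$, except with probability $2\lambda$.

With probability at least $1-3\lambda$, the search therefore expands at least $\lambda2^{(H(X\mid Y)-\eta/2)N}$ typical words by the time it expands the goal. Averaging gives a fixed $\mathbf x$, which proves the main statement.

For the three consequences, let $X$ be a bit with $\Pr(X=1)=\delta\le1/2$. For both channels, $H(X\mid Y)=E(h(\delta))$.

(a) The covariance of $X$ and $X'$ is $\operatorname{Var}\mathbb E[X\mid Y]>0$. So at $\delta=h^{-1}(R)$ we have $H(X'\mid X)<H(X')=R$. The inequality $H(X'\mid X)<R$ persists for slightly larger $\delta$. For such $\delta$, $H(X\mid Y)>E(R)$, because $E$ is strictly increasing on $[0,1]$.

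(b) Take $\delta=1/2$. Then $H(X'\mid X)=h(2\varepsilon(1-\varepsilon))$ and $H(X\mid Y)=h(\varepsilon)$.

(c) Here $H(X\mid Y)=(1-p)h(\delta)$, and

$$H(X'\mid X)=\delta\,h\big((1-p)(1-\delta)\big)+(1-\delta)\,h\big((1-p)\delta\big).$$

Both are continuous in $\delta$ and equal $(1+o(1))(1-p)\delta\log(1/\delta)$ as $\delta\to0$. ∎
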